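# TUNING THE SCALE EXPONENT ON THE CALIBRATION SAMPLE: THE EXACT WORST-CASE COVERAGE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal intervals can be shortened by raising a fitted error scale to a tuned exponent. However, the usual coverage proof needs one sample to choose the exponent and another to calibrate it. We determine exactly how much coverage can be lost when a single sample does both. Suppose the exponent minimizes average width over fixed reference inputs, and the threshold is the $k$th of $m$ i.i.d. scores. We prove that the resulting coverage stochastically dominates the length of the shortest interval containing $k$ of $m$ uniform points. This holds for every data distribution and sample size, on any grid or interval of exponents. Over an interval, the whole law is sharp. The worst-case marginal loss at level $1-\alpha$ has a closed form, asymptotic to $2\sqrt{\alpha/(\pi m)}$, which gives the smallest valid calibration rank. We also obtain the exact law for finitely many exchangeable test points. In contrast, tuning the center together with five exponents can reduce nominal 90% coverage to $1/(m+1)$ under exchangeability.

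## 1 INTRODUCTION

Split conformal prediction converts a fixed score into an interval whose coverage is completely understood. For i.i.d. continuous scores, the coverage given the calibration sample has a Beta law that does not depend on the data distribution (Vovk, 2012). In practice, however, the score has parameters, and choosing them consumes labeled data.

Anonymous (2026) studies intervals $\widehat\mu(x)\pm q\,\widehat\sigma(x)^\gamma$ and shows that exponents below one can reduce expected length. The resulting method, ECP-FQ+, spends half of its held-out observations on selecting $\gamma$ and an optional center shift. Its fixed competitors calibrate on all of them. That paper includes a sample-reuse diagnostic for tail allocation, but has no guarantee under reuse.

We ask what replaces the Beta law when the selection sample is removed. No guarantee can hold under exchangeability for an arbitrary choice of exponent (Section 4.1). We show that the width-minimizing choice is different. Its worst case is a classical one-dimensional object, the shortest interval of a uniform sample. Our contributions are:

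- **Theory.** We find the least favorable distribution of coverage at every sample size, for exchangeable test batches and for i.i.d. data. No model, density or accuracy of the fitted scale is assumed.
- **Method.** An explicit rank correction permits tuning and calibration on the same observations. It does not depend on the number of candidates, and it cannot be reduced when $\gamma$ ranges over $[0,1]$.
- **Limits.** The exchangeable guarantee fails almost completely for the joint search over shifts and exponents.

## 2 RELATED WORK

**Tuning on calibration data.** For the narrowest of $K$ conformal sets, Yang & Kuchibhotla (2024) give coverage $1-K\alpha$ by a union bound, and an i.i.d. loss of order $\sqrt{\log K/m}$. Zeng et al. (2025) treat parametric families by uniform convergence. Liang et al. (2024) restore validity by making selection symmetric in the test point, and Hegazy et al. (2025) do so by randomizing it. We keep the plain width minimizer and find its exact worst case.

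**Shortest intervals.** The closest work concerns the shortest interval containing $k$ real observations. Di Bucchianico et al. (2001) study its asymptotic content. Frey (2013) computes its exact confidence coefficient and obtains a rank correction of about $1.12\sqrt{\alpha m}$. There, the reduction to uniform spacings follows from the ordering of the line. Scale exponents instead produce half-planes in the (log scale, log residual) plane, which have no such ordering. Our contribution is that the same law is nevertheless least favorable. The law itself is classical.

**Discarding constraints.** Over an interval of exponents, our rule solves a two-variable convex program after discarding $s-1$ constraints, where $s=m+1-k$. Campi & Garatti (2011) bound the probability that miscoverage exceeds $\epsilon$ by $s\,\mathbb P\{\mathrm{Bin}(m,\epsilon)\le s\}$. Romao et al. (2020) and Calafiore (2026) obtain exact laws for other removal schemes. A recent preprint (*Foundations*, 2026) bounds optimal discarding through a Helly theorem with tolerance. For our programs, the Campi–Garatti bound is a sum of $s$ probabilities, and Theorem 2 replaces it by the probability of the corresponding union.

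## 3 PROBLEM SETTING AND INTERVAL CONSTRUCTION

### 3.1 DATA AND CANDIDATES

We condition throughout on a fitting sample, which fixes a predictor $\widehat\mu$ and a scale $\widehat\sigma>0$. Write $R_i=|Y_i-\widehat\mu(X_i)|$ and $t_i=\widehat\sigma(X_i)$. All $m$ held-out observations form the calibration sample $D_C$.

Fix a rank $1\le k\le m$ and put $s=m+1-k$. The usual rank $k=\lceil(m+1)(1-\alpha)\rceil$ gives $s\le\alpha(m+1)$. The candidate set $\Gamma$ is a nonempty finite union of compact intervals, with single points allowed. Examples are $[0,1]$ and the five-point grid of ECP-FQ+.

### 3.2 SELECTING AND CALIBRATING ON ONE SAMPLE

A *width multiplier* is a log-convex function $v:\mathbb R\to(0,\infty)$. The main example is the average of $\widehat\sigma(x)^\gamma$ over reference inputs, such as the fitting inputs or an unlabeled sample. It is log-convex by Hölder's inequality.

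Let $\widehat q_\gamma$ be the $k$th smallest score $R_it_i^{-\gamma}$ in $D_C$. Define

$$
\widehat\gamma=\min\operatorname*{arg\,min}_{\gamma\in\Gamma}\ \widehat q_\gamma v(\gamma),
\qquad
\widehat C(x)=\widehat\mu(x)\pm\widehat q_{\widehat\gamma}\,\widehat\sigma(x)^{\widehat\gamma}. \tag{1}
$$

This is scale-only ECP-FQ+, with the same tie rule, except that the pilot threshold is kept as the final one. ECP-FQ+ averages widths over its selection inputs, and Section 4.3 treats that choice of $v$.

## 4 COVERAGE ANALYSIS

We first consider a finite batch of exchangeable test points, then pass to i.i.d. data, and finally add a center shift. We write $U\succeq V$ if $\mathbb P(U\le x)\le\mathbb P(V\le x)$ for every $x$. Appendix A contains the proofs.

### 4.1 THE LEAST FAVORABLE LAW

**Theorem 1** (Exchangeable observations)**.** *Suppose $D_C$ and $n$ test observations are exchangeable. Let $v$ be fixed, or a symmetric function of all $N=m+n$ observations. Let $B$ count the test observations covered by equation 1, and let $J_1<\dots<J_m$ be a uniformly random $m$-subset of $\{1,\dots,N\}$. Then*

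$$
B\ \succeq\ \min_{1\le j\le s}\,(J_{j+k-1}-J_j)-(k-1). \tag{2}
$$

*If $\Gamma$ contains a nondegenerate interval, some exchangeable law and fixed $v$ give equality in distribution.*

**Why width minimization matters.** Take $m+1$ known points with distinct $z_i=\log t_i\in[0,1]$ and $\log R_i=z_i-z_i^2/2$, in random order. The calibration sample identifies the test point $i$, and at $\gamma=1-z_i$ that point has the strictly largest score. An unrestricted selector can therefore have coverage zero.

**Why a one-dimensional law appears.** At a given average width, the exponents that cover an observation form an interval. These intervals grow with the width. Since two log scores differ by an affine function of $\gamma$, one endpoint can overtake another of the same type only by undoing a nesting. We construct a count that bounds the number of poorly covering samples and never decreases when a nesting is undone. Once no nesting remains, the observations are linearly ordered and the count is given by equation 2.

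### 4.2 INDEPENDENT OBSERVATIONS AND THE CORRECTED RANK

Let $U_{(1)}<\dots<U_{(m)}$ be uniform order statistics on $[0,1]$. Put

$$
M_{m,k}=\min_{1\le j\le s}\{U_{(j+k-1)}-U_{(j)}\},
\qquad
e_{m,s}=\frac{s}{m+1}\left\{1+\frac{2}{4^s}\binom{2s}{s}\right\}.
$$

**Theorem 2** (Independent observations)**.** *Suppose the calibration and test observations are i.i.d. and $v$ is fixed. Then*

$$
\mathbb P\{Y_{\rm new}\in\widehat C(X_{\rm new})\mid D_C\}\ \succeq\ M_{m,k}. \tag{3}
$$

*If $s\le k$, it follows that*

$$
\mathbb P\{Y_{\rm new}\notin\widehat C(X_{\rm new})\}\ \le\ 1-\mathbb EM_{m,k}=e_{m,s}\ \le\ \frac{s+2\sqrt{s/\pi}}{m+1}. \tag{4}
$$

*For $\Gamma=[0,1]$, some distribution and multiplier give equality in distribution in equation 3. Equality is still approached if $v$ must be the true mean $\mathbb E\widehat\sigma(X)^\gamma$ and $\widehat\sigma$ must lie in $[1/e,e]$.*

At the usual rank, with $\alpha\le1/2$, the loss of coverage is thus at most $2\sqrt{\alpha/\{\pi(m+1)\}}$. The constant is optimal as $m\to\infty$.

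**Corollary 3** (Smallest valid rank)**.** *Let $2/(m+1)\le\alpha\le1/2$, and take the largest integer $s\le(m+1)/2$ with $e_{m,s}\le\alpha$. Under the hypotheses of Theorem 2, the rank $k=m+1-s$ gives marginal coverage at least $1-\alpha$. For $\Gamma=[0,1]$, no smaller rank does so for all distributions and multipliers.*

Likewise, the smallest $k$ with $\mathbb P(M_{m,k}<1-\alpha)\le\delta$ gives coverage $1-\alpha$ with probability at least $1-\delta$ over $D_C$.

### 4.3 WIDTHS AVERAGED OVER THE CALIBRATION INPUTS

The multiplier $v_C(\gamma)=m^{-1}\sum_{i\le m}t_i^\gamma$ is neither fixed nor symmetric in the test point. However, adding the test input to this average can only shorten the test interval. Theorem 1 with $n=1$ therefore still applies.

**Corollary 4** (Complete reuse)**.** *Suppose $D_C$ and one test observation are exchangeable. With $v=v_C$, or with any multiplier allowed in Theorem 1, miscoverage is at most $2s/(m+1)$. At the usual rank, coverage is at least $1-2\alpha$.*

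### 4.4 ADDING A CENTER SHIFT

The joint ECP-FQ+ family has scores $|Y-\widehat\mu(X)-b\widehat\sigma(X)|/\widehat\sigma(X)^\gamma$. Its one-sample version minimizes $\widehat q_{b,\gamma}v(\gamma)$ over both parameters.

**Theorem 5** (Failure of joint tuning)**.** *Let $b$ range over $[-1.5,1.5]$, let $\Gamma$ be any set of $K\ge2$ exponents, and suppose $2Ks\le m$. Let $v$ average $t_i^\gamma$ over all $m+1$ inputs. Some exchangeable law gives the joint rule miscoverage at least $2Ks/(m+1)$, whatever its tie rule.*

For $\alpha=0.1$, five exponents and $m$ divisible by ten, coverage can be as low as $1/(m+1)$. With the same multiplier, the scale-only rule covers with probability at least $0.8$. The example is not i.i.d. For i.i.d. data, uniform convergence still makes the joint rule asymptotically valid.

## 5 NUMERICAL COMPARISON

Table 1 evaluates the bounds at three held-out sizes used by Anonymous (2026). The comparator is Theorem 1 of Yang & Kuchibhotla (2024), which guarantees coverage

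$$(1+1/m)(1-\alpha)-\bigl\{\sqrt{\log(2K)/2}+1/3\bigr\}/\sqrt m .$$

Table 1: **Guaranteed i.i.d. coverage at the usual rank for nominal level 90%.** Entries come from the formulas and are rounded down. The last column restores 90% coverage.

| $m$ | Earlier bound, five exponents | Theorem 2, any $\Gamma$ | Usual rank | Corrected rank |
|---|---|---|---|---|
| 230 | .811 | .877 | 208 | 213 |
| 1000 | .856 | .888 | 901 | 912 |
| 1800 | .867 | .891 | 1621 | 1636 |

At these sizes, the guaranteed loss for a continuum of exponents is about one quarter of the earlier bound for five.

## 6 DISCUSSION

A selection sample is not needed for valid tuning of the scale exponent. The Beta law is replaced, in the worst case, by the law of a shortest uniform interval, and about $1.13\sqrt{\alpha m}$ additional ranks restore coverage.

The results have three limits. Sharpness is proved for an interval of exponents, so a small grid may admit a smaller correction. For the multiplier $v_C$ we prove only Corollary 4, and do not know whether Theorem 2 extends. Finally, we do not claim that the corrected rule is always shorter than sample splitting.

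## AI USE STATEMENT

An AI system produced this paper. The proofs have not been machine-checked, and no simulations were run.

## A PROOFS

We first prove a counting lemma for intervals. We then apply it as the average width increases, which gives Theorem 1. The remaining subsections derive the consequences and the joint counterexample.

### A.1 Undoing a nesting

Attach to each $i\in\{1,\dots,N\}$ a set $I_i$ that is either empty or an interval $[\lambda_i,\rho_i]$. Assume that all endpoints are distinct and avoid the finite boundary $\partial\Gamma$. For a set $A$ of indices with $I_A=\bigcap_{i\in A}I_i\ne\emptyset$, define

$$
\operatorname{cl}(A)=\{i:I_i\supseteq I_A\}
=\Bigl\{i: I_i\neq\emptyset,\ \lambda_i\le\max_{a\in A}\lambda_a,\ \rho_i\ge\min_{a\in A}\rho_a\Bigr\}. \tag{5}
$$

This closure is increasing in $A$. Call $A$ *feasible* if $I_A\cap\Gamma\ne\emptyset$. Feasibility depends only on comparisons of left endpoints with right endpoints, and of endpoints with points of $\partial\Gamma$.

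Fix an integer $c\ge0$. A *sample* is an $m$-subset of $\{1,\dots,N\}$. A *witness* is a feasible $k$-set $A$ with $|\operatorname{cl}(A)|\le k+c$. A sample is *marked* if it contains a witness. The next proof follows the pattern of shifting arguments in extremal set theory (Frankl, 1987).

**Lemma 6** (Exchange)**.** *Suppose $\lambda_j<\lambda_i<\rho_i<\rho_j$, with no other endpoint and no point of $\partial\Gamma$ between $\lambda_j$ and $\lambda_i$. Exchanging $\lambda_i$ and $\lambda_j$ leaves the feasible sets unchanged and does not decrease the number of marked samples. By reflection, the same holds for adjacent right endpoints of a nested pair.*

*Proof.* None of the comparisons that determine feasibility changes. Let $\operatorname{cl}'$ denote closure after the exchange, and let $\tau$ transpose $i$ and $j$.

Call a feasible $k$-set $A$ *exceptional* if, before the exchange, $j$ is its member with the largest left endpoint and $\min_{a\in A}\rho_a<\rho_i$. By equation 5, the exchange can add only $i$ to a closure, and does so only for exceptional sets. Thus every other witness remains a witness.

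If $A$ is exceptional, then $i\notin A$ and the smallest right endpoint in $A$ does not belong to $j$. The new intersection of $\tau A$ therefore equals the old intersection of $A$, and $\operatorname{cl}'(\tau A)=\tau\operatorname{cl}(A)$. Hence $\tau A$ is a witness after the exchange whenever $A$ was one before.

Let $S$ be marked before the exchange but not after. It contains an exceptional witness $A$, so $j\in S$. Also $i\notin S$, since otherwise $\tau A\subseteq S$. The sample $\tau S$ contains $\tau A$ and is marked after the exchange.

We claim that $\tau S$ was not marked before. Suppose it contained a witness $A'$. Since $j\notin\tau S$, this witness is not exceptional.

- If $i\notin A'$, then $A'\subseteq S$, and $A'$ remains a witness.
- If $i\in A'$, then $\tau A'\subseteq S$. Before the exchange $I_i\subset I_j$, so $\tau A'$ is feasible. The closure of a set containing both $i$ and $j$ is unchanged, and hence
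$$\operatorname{cl}'(\tau A')\subseteq\operatorname{cl}'(A'\cup\{j\})=\operatorname{cl}(A'\cup\{j\})=\operatorname{cl}(A').$$
Thus $\tau A'$ is a witness after the exchange.

In both cases $S$ remains marked, a contradiction. So $\tau$ maps the samples that lose their mark injectively to samples that gain one. □

### A.2 Proof of Theorem 1

Condition on the unordered collection of $N$ observations, and label its members $1,\dots,N$. Then $v$ is fixed, and we may take the calibration indices to be a uniformly random sample $S$. Call $S$ *bad* if its interval covers at most $c$ observations outside $S$. It suffices to prove

$$
\#\{\text{bad samples}\}\le\#\{S: S\text{ has $k$ elements within $k+c$ consecutive integers}\}. \tag{6}
$$

Put $g_i(\gamma)=R_it_i^{-\gamma}v(\gamma)$. The objective $Q_S(\gamma)=\widehat q_\gamma v(\gamma)$ is the $k$th smallest $g_i(\gamma)$ with $i\in S$, and is continuous. Observation $i$ is missed exactly when $g_i(\widehat\gamma)>Q_S(\widehat\gamma)$.

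**Reduction to general position.** Multiply $v$ by $\exp\{\eta(\gamma-\min\Gamma)^2\}$, with $\eta>0$. Suppose $Q_S(\widehat\gamma)>0$. The new factor is strictly increasing on $\Gamma$, so every new minimizer is at most $\widehat\gamma$. As $\eta\downarrow0$, all limit points of new minimizers minimize $Q_S$, and therefore equal $\widehat\gamma$. For small $\eta$, every new minimizer thus misses each originally missed observation. If $Q_S(\widehat\gamma)=0$, the same conclusion holds because $Q_S\equiv0$ and the missed observations are those with $R_i>0$.

Fix an $\eta$ that works for all samples. By compactness of $\Gamma$, the property that every minimizer misses a given observation survives small changes in the $R_i$ and $t_i$. Such changes keep bad samples bad. We may therefore assume that all $R_i>0$ and that the $z_i=\log t_i$ are distinct. With the modified $v$ and $y_i=\log R_i$, the curves

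$$
f_i(\gamma)=\log g_i(\gamma)=y_i-\gamma z_i+\log v(\gamma)
$$

are strictly convex and tend to infinity in both directions. Two of them cross exactly once, at $\gamma_{ij}=(y_i-y_j)/(z_i-z_j)$.

The *critical levels* are the minima $\min_{\mathbb R} f_i$, the values of the $f_i$ on $\partial\Gamma$, and the crossing levels $f_i(\gamma_{ij})=f_j(\gamma_{ij})$. We may assume that each crossing level differs from every other critical level. Indeed, the other level does not involve one of $i,j$, say $i$. As a function of $y_i$, the crossing level $f_j(\gamma_{ij})$ is strictly convex and takes any value at most twice. Coincidences therefore occur on a null set of vectors $y$.

Write $\widehat w(S)=\log Q_S(\widehat\gamma)$. Exactly $k$ members of $S$ are now covered. Otherwise two sample curves cross at $(\widehat\gamma,\widehat w(S))$, and at least $k-1$ others lie strictly below this point. By general position, $\widehat\gamma$ is interior to $\Gamma$ and minimizes neither crossing curve. A small move of $\gamma$ then puts $k$ sample curves below $\widehat w(S)$, contradicting optimality. Consequently, a bad sample covers at most $k+c$ observations in total.

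**Increasing the width.** Apply the definitions of Appendix A.1 to $I_i(w)=\{\gamma\in\mathbb R:f_i(\gamma)\le w\}$. Once this interval is nonempty, its endpoints move continuously and strictly outward. For noncritical $w$, let $\Phi(w)$ be the number of marked samples.

The joint order of the endpoints and $\partial\Gamma$ is constant between critical levels. So are feasibility, closures and $\Phi$. Each $\widehat w(S)$ is critical, being the first level at which $S$ contains a feasible $k$-set. Writing $w^-$ and $w^+$ for levels just below and above a critical level $w$, we claim that

$$
\Phi(w^+)-\Phi(w^-)\ \ge\ \#\{S\text{ bad}:\widehat w(S)=w\}. \tag{7}
$$

*Case 1: two left endpoints, or two right endpoints, meet at level $w$.* By symmetry, consider left endpoints meeting at $\gamma_{ij}$. Name the curves so that $f_i>f_j$ to the right of $\gamma_{ij}$ and $f_i<f_j$ to its left. At $w^-$ both intervals are nonempty and lie to the right of $\gamma_{ij}$, which gives $\lambda_j<\lambda_i<\rho_i<\rho_j$. At $w^+$ both left endpoints lie to the left of $\gamma_{ij}$, which gives $\lambda_i<\lambda_j$.

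By general position, no other comparison changes. Lemma 6 shows that $\Phi$ does not decrease and that no set becomes feasible. The right side of equation 7 is therefore zero, and the claim holds.

*Case 2: any other critical level.* Among the intervals present at $w^-$, the order of the left endpoints is unchanged, as is the order of the right endpoints. If $A$ is feasible at $w^-$, then $I_A(w)$ has positive length. An interval that first appears at level $w$ has length tending to zero as $w^+\downarrow w$, so it cannot enter $\operatorname{cl}(A)$. By equation 5, every witness remains a witness, and every marked sample remains marked.

Now let $S$ be bad with $\widehat w(S)=w$. It is unmarked at $w^-$, where it contains no feasible $k$-set. Let $A$ be its $k$ covered members. Then $\widehat\gamma\in I_A(w^+)$, so each $i\in\operatorname{cl}(A)$ satisfies $f_i(\widehat\gamma)\le w^+$. Letting $w^+\downarrow w$ shows that every such $i$ is covered. Hence $|\operatorname{cl}(A)|\le k+c$, and $S$ is marked at $w^+$. This proves equation 7.

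**Removing the remaining nestings.** For low $w$, $\Phi(w)=0$. Summing equation 7 bounds the number of bad samples by $\Phi(w)$ for any $w$ above all critical levels. At such a level, every interval contains $\Gamma$ in its interior, so every $k$-set is feasible.

If the left and right endpoints order the indices differently, some pair adjacent in the left order is nested. Exchange its left endpoints. This removes one inversion and, by Lemma 6, does not decrease the number of marked samples. After finitely many exchanges the two orders agree.

Relabel the indices in this common order. Equation 5 becomes $\operatorname{cl}(A)=\{\min A,\dots,\max A\}$. The marked samples are then exactly those on the right of equation 6, which proves equation 2.

**Equality.** Take equally spaced $z_1<\dots<z_N$ in an interval contained in $\Gamma$. Present them in random order, with

$$
t_i=e^{z_i},\qquad R_i=e^{z_i^2/2},\qquad v(\gamma)=e^{\gamma^2/2}. \tag{8}
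$$

Then $f_i(\gamma)=(\gamma-z_i)^2/2$. The rule covers exactly the $z_i$ in a shortest interval containing $k$ calibration values. Thus $B$ equals the right side of equation 2. □

### A.3 Proof of Theorem 2

**Domination.** Apply Theorem 1 with $n$ i.i.d. test points and let $n\to\infty$. The fraction $B/n$ converges almost surely to the coverage given $D_C$. The vector $(J_1,\dots,J_m)/n$ converges in law to the uniform order statistics. Stochastic order is preserved by weak limits, which gives equation 3.

**The mean.** Represent the $m+1$ uniform spacings as $E_i/\sum_aE_a$, with independent standard exponentials $E_i$. The spacings are independent of the sum, so

$$
(m+1)(1-\mathbb EM_{m,k})=\mathbb E\max_{1\le j\le s}\Bigl(\sum_{i\le j}E_i+\sum_{i\ge j+k}E_i\Bigr). \tag{9}
$$

The term with $j=1$ has mean $s+1$. Successive terms differ by $E_{j+1}-E_{j+k}$, and these $s-1$ increments are i.i.d. when $s\le k$. Let $T_a$ be their partial sums, with $T_0=0$. For any random walk with integrable i.i.d. increments, Kac (1954) gives

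$$\mathbb E\max_{0\le a\le s-1}T_a=\sum_{a=1}^{s-1}\mathbb E T_a^+/a .$$

Here $T_a$ has the law of $G(2V-1)$, with independent $G\sim\mathrm{Gamma}(2a)$ and $V\sim\mathrm{Beta}(a,a)$. Put $c_a=4^{-a}\binom{2a}{a}$. Then

$$
\mathbb ET_a^+=\frac{2a}{\mathrm B(a,a)}\int_{1/2}^1(2x-1)\{x(1-x)\}^{a-1}\,dx=\frac{2\cdot4^{-a}}{\mathrm B(a,a)}=a\,c_a .
$$

Since $c_0=1$ and $c_a=2(a+1)c_{a+1}-2ac_a$, equation 9 equals $s+\sum_{a=0}^{s-1}c_a=s+2sc_s$. Wallis's inequality $c_s\le(\pi s)^{-1/2}$ completes equation 4.

**Sharpness.** Equation 8, with $z$ uniform on $[0,1]$, gives equality in equation 3.

For the true multiplier, fix small $\delta,\eta>0$ and use a mixture, writing $z=\log t$.

- With probability $\delta$, take $R=1$ and $z=\pm1$, with probabilities proportional to $e^{\mp1/2}$.
- Otherwise take $z=\eta U$ and $\log R=z/2+z^2/(2\kappa)$, where $U$ is uniform on $[-1/2,1/2]$ and $\kappa$ is defined below.

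The true log multiplier is

$$
\psi_\eta(\gamma)=\log\Bigl\{(1-\delta)\mathbb Ee^{\gamma\eta U}+\delta\,\frac{\cosh(\gamma-1/2)}{\cosh(1/2)}\Bigr\}.
$$

On $[0,1]$, it differs from $\psi_0$ by $O(\eta^2)$, together with its first three derivatives. Moreover $\psi_0'(1/2)=0$, and we set $\kappa=\psi_0''(1/2)>0$. For an observation from the second component, uniformly over $|x|\le2$,

$$
f\Bigl(\frac12+\frac{\eta x}{\kappa}\Bigr)=\psi_\eta(1/2)+\frac{\eta^2}{2\kappa}\bigl\{(x-U)^2+O(\eta)\bigr\}.
$$

Suppose all calibration points come from this component. Each curve is larger at $x=\pm2$ than at $x=0$, so convexity excludes minimizers with $|x|\ge2$. As $\eta\downarrow0$, the covered values of $U$ therefore converge to the almost surely unique shortest interval containing $k$ calibration values. Its length has the law of $M_{m,k}$.

This event has probability $(1-\delta)^m$, and the first component changes coverage by at most $\delta$. Letting $\eta\downarrow0$ and then $\delta\downarrow0$ proves the claim. □

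### A.4 Proofs of Corollaries 3 and 4

For Corollary 3, a permissible $s$ exists because $e_{m,1}=2/(m+1)$. Validity is equation 4. By Theorem 2, a larger value $s'$ has worst-case miscoverage $1-\mathbb EM_{m,m+1-s'}$. If $s'\le(m+1)/2$, this exceeds $\alpha$ by the choice of $s$. Otherwise, the term $j=1$ in equation 9 shows that it is at least $(s'+1)/(m+1)>1/2$.

For Corollary 4, take $n=1$ in Theorem 1. An $m$-subset of $\{1,\dots,m+1\}$ contains $k$ consecutive integers only if the omitted index is among the first $s$ or the last $s$. This gives the bound $2s/(m+1)$ for every multiplier allowed in that theorem.

In particular, the bound holds for $v_+(\gamma)=v_C(\gamma)+t_{\rm new}^\gamma/m$. Let $\gamma_+$ and $\gamma_C$ be the exponents selected with $v_+$ and $v_C$. Optimality gives

$$
\widehat q_{\gamma_+}v_+(\gamma_+)\le\widehat q_{\gamma_C}v_+(\gamma_C),
\qquad
\widehat q_{\gamma_+}v_C(\gamma_+)\ge\widehat q_{\gamma_C}v_C(\gamma_C).
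$$

Subtracting yields $\widehat q_{\gamma_+}t_{\rm new}^{\gamma_+}\le\widehat q_{\gamma_C}t_{\rm new}^{\gamma_C}$. The interval selected with $v_C$ thus contains the one selected with $v_+$. □

### A.5 Proof of Theorem 5

We construct $2K$ groups of size $s$. At one common width, every candidate will miss a whole group, and each group will be the only one missed by some candidate.

Write $\Gamma=\{\gamma_1,\dots,\gamma_K\}$, $\theta=2Ks/(m+1)<1$ and $\kappa=(1-\theta)/2$. Choose $d>0$ with $\kappa(\gamma_i-\gamma_j)^2\ge4d$ for $i\ne j$. Because $\theta<1$, there are numbers $\zeta_i$, with average $\bar\zeta$, satisfying

$$\zeta_i-\theta\bar\zeta=1-(1-\theta)\gamma_i .$$

The quadratic $P_i(\gamma)=(\gamma-1)\zeta_i+(\gamma-1)^2/2-\theta(\gamma\bar\zeta+\gamma^2/2)$ then equals $P_i(\gamma_i)+\kappa(\gamma-\gamma_i)^2$.

Let $r=Y-\widehat\mu(X)$ be the signed residual, and let $\eta>0$ be small. For each $i$ and each sign $\epsilon=\pm1$, group $(i,\epsilon)$ consists of $s$ observations with

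$$
\log t=\epsilon\eta+\eta^2\zeta_i,\qquad r/t=-\epsilon\bigl[1+\eta^2\{P_i(\gamma_i)+d\}\bigr].
$$

The remaining observations have $t=1$ and $r=0$. Present all $m+1$ observations in random order. Then $v(\gamma)=1+\theta\eta^2(\gamma\bar\zeta+\gamma^2/2)+O(\eta^3)$.

Give a candidate $(b,\gamma)$ the threshold $1/v(\gamma)$, so that its objective value is one. It covers an observation exactly when $|r/t-b|\le t^{\gamma-1}/v(\gamma)$. In group $(i,\epsilon)$,

$$
t^{\gamma-1}/v(\gamma)=1+\epsilon\eta(\gamma-1)+\eta^2P_i(\gamma)+O(\eta^3).
$$

Write $b=\eta(\gamma-1)+\eta^2x$. Coverage of this group requires

$$
\epsilon x\le\kappa(\gamma-\gamma_i)^2-d+O(\eta), \tag{10}
$$

where the remainder does not depend on $x$. The condition is also sufficient when $|b|\le1/2$.

For small $\eta$, equation 10 cannot hold for both signs at $\gamma=\gamma_i$. Every candidate with objective value at most one therefore covers at most $m+1-s=k$ observations. On the other hand, the candidate with $\gamma=\gamma_i$ and $x=2\epsilon d$ covers everything outside group $(i,\epsilon)$ at objective value one.

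Suppose the test point lies in group $(i,\epsilon)$. This last candidate covers $k$ calibration points, so the selected objective value is at most one. The selected interval covers at least $k$ calibration points and at most $k$ observations in total. It therefore misses the test point. The test point lies in some group with probability $2Ks/(m+1)$. □
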